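# LEARNING UNDER PLANNED ACQUISITION SHIFTS WITHOUT MEASURED CONFOUNDERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing methods for training a classifier ahead of a planned change in image acquisition assume that recorded metadata explain the historical assignments. We let assignment depend arbitrarily on unrecorded properties of the specimen, including its label, and rely instead on past shifts of the assignment odds by known factors. For every such history, we determine the minimax excess Brier risk under the planned policy up to universal constants. It is the posterior variance of a Gaussian process with covariance $\operatorname{sech}\{(z-z')/4\}$ on the log-odds scale, and it can be computed before any image is seen. Record weights from one ridge solve attain it, with no propensity model, conditional-risk regression, or positivity condition. If the odds have drifted through any interval, every planned odds shift is learnable at a polynomial rate, whose exact exponent is a ratio of elliptic integrals. We also determine the cost of model error and the value of an imperfect propensity model.

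## 1 INTRODUCTION

The reasons for choosing an acquisition protocol are seldom written down. A technician may send a specimen to a second stain because it looks suspicious, so that the choice of stain carries information about the diagnosis. Suppose the laboratory now plans to use that stain more often. The best classifier after the change depends on which specimens will move, and no recorded variable identifies them. The archive may, however, span periods in which the second stain was easier or harder to obtain. We determine how much such a history is worth.

Anonymous (2027) formulated the problem of learning an image-only classifier for a planned incremental intervention, which multiplies the odds of one environment by $\delta$ (Kennedy, 2019). Their guarantee is of the orthogonal-learning type (Foster & Syrgkanis, 2023). It requires exchangeability given the metadata and a consistent propensity estimate, and they note that their identification conditions are not established for observational acquisition systems. We keep their intervention and their use of precomputed weights, but allow the variables that drive assignment to be hidden.

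Sensitivity analysis bounds incremental effects under an assumed limit on hidden confounding (Shen et al., 2026); we impose no such limit. Our past multipliers act as an instrument. Under threshold-crossing selection alone, policies that reach beyond an instrument's support are generally only partially identified (Mogstad et al., 2018; Tan et al., 2026). Odds shifts supply more structure. Their analyticity underlies identification of the mixed logit model (Fox et al., 2012), and related approximations give exponentially small errors in panel models (Davezies et al., 2021; Beyhum et al., 2026). Thams et al. (2022) expand the risk under such shifts when their parents are observed, and Eckles et al. (2025) use known assignment noise to balance a latent confounder.

The closest mathematical work concerns linear optimal recovery (Donoho, 1994) and noisy analytic continuation, where power laws and harmonic measure are classical (Trefethen, 2020). Grabovsky & Hovsepyan (2021) relate extrapolation of Stieltjes-type functions from an interval to a Hardy-space problem. To our knowledge, none of this work gives the minimax risk of counterfactual learning under hidden confounding, or a formula that is sharp uniformly over histories.

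The paper makes three contributions. First, we find the exact worst-case ambiguity left by finitely many past policies. Second, and mainly, we give a closed-form expression for the minimax excess risk, valid for every history, sample size, number of candidate classifiers, and budget of model error. Third, we evaluate it under drift, with and without a fitted propensity, and extend it to continuous and multistage acquisition.

Two facts drive the proofs. The likelihood ratio of an odds shift is, up to a known factor, the Poisson kernel of the unit disc. The residual of the matching ridge regression is an average of Blaschke products, and is therefore small at every boundary point.

## 2 Counterfactual target and identification

Let $A\in\{0,1\}$ be the environment, $H^a$ the potential image in an infinite space $\mathcal H$, and $H=H^A$. The class $Y$ takes $K\ge2$ values and has one-hot vector $\mathbf Y$. Let $U$ collect all properties of a specimen, including $(Y,H^0,H^1)$ and any metadata $C$. Only $(A,H,Y)$ need be observed.

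**Assumption 1** (Latent odds shift). For an unknown function $\pi_0$ with values in $[0,1]$, the policy with multiplier $\delta'>0$ assigns $A=1$ with conditional probability
$$q_{\delta'}(U)=\frac{\delta'\pi_0(U)}{1+(\delta'-1)\pi_0(U)}.$$
A policy rescales each specimen's own odds, whatever determines them.

**Assumption 2** (Stable population). The law of $U$ does not depend on the multiplier.

**Assumption 3** (Recorded history). The $n$ records are independent, and record $i$ was acquired under a known, nonrandom multiplier $\delta_i$.

Assumption 1 holds, for example, if staff follow a logit choice model and the laboratory changes the cost of one protocol. We call the pair formed by $\pi_0$ and the law of $U$ a *population*; it is unrestricted. Section 3.2 allows Assumptions 1 and 2, and the recorded multipliers, to be inexact.

Write $P_{\delta'}$ for the law under multiplier $\delta'$. For the planned multiplier $\delta$ and a predictor $f:\mathcal H\to\Delta^{K-1}$, the target is
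$$\mathcal R_\delta(f)=\mathbb E_\delta L_f,\qquad L_f=\|f(H)-\mathbf Y\|_2^2 .$$
We write $\|\cdot\|_\delta$ for the $L_2(P_\delta)$ norm. If $\pi_0$ depends only on $C$ and every $\delta_i=1$, this is the complete-label problem of Anonymous (2027).

**Proposition 1.** *Let $\delta_1,\dots,\delta_N$ be distinct, and put*
$$\rho=\prod_{l=1}^N\frac{|\sqrt{\delta_l}-\sqrt\delta|}{\sqrt{\delta_l}+\sqrt\delta}.$$
*If two populations give the same law of $(A,H,Y)$ under each $\delta_l$, their laws of $(A,H,Y)$ under $\delta$ are within total variation distance $\rho$. Some pair of populations attains this distance.*

Each past policy thus shrinks the ambiguity by an explicit factor. For $\delta=9$, the histories $\{1\}$, $\{1,3\}$, and $\{1,2,3\}$ leave $\rho=0.5$, $0.134$, and $0.048$. Appendix A gives the proof.

## 3 Minimax risk learning

Proposition 1 treats the historical laws as known. With finitely many records, combining similar policies amplifies sampling noise. We now construct weights that balance these two errors optimally.

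### 3.1 Learning with precomputed weights

**Ridge coefficients.** Put $z_i=\log(\delta_i/\delta)$. For $\lambda>0$, define
$$\Sigma_{ij}=\operatorname{sech}\frac{z_i-z_j}{4},\quad s_i=\operatorname{sech}\frac{z_i}{4},\quad \beta=(\Sigma+\lambda I)^{-1}s,\quad V(\lambda)=1-s^T\beta. \tag{1}$$
Thus $V(\lambda)$ is the posterior variance at $0$ of a Gaussian process observed at $z_1,\dots,z_n$ with noise variance $\lambda$.

**Record weights.** Set
$$w_i=\beta_i\,s_i^3\,(\delta/\delta_i)^{A_i-1/2}. \tag{2}$$
These weights use no images, labels, or metadata, and they may be negative. For a function $\phi$ of $(A,H,Y)$, let $\phi_i$ be its value on record $i$.

**Proposition 2.** *Under Assumptions 1–3, every population and every bounded $\phi$ satisfy*
$$\Big|\sum_i\mathbb E(w_i\phi_i)-\mathbb E_\delta\phi\Big|\le10\sqrt{V(\lambda)}\;\mathbb E_\delta|\phi|,\qquad \sum_i\mathbb E(w_i^2\phi_i^2)\le\frac{16V(\lambda)}{\lambda}\,\mathbb E_\delta\phi^2 .$$

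The bias is relative to the size of $\phi$. It therefore shrinks when two similar classifiers are compared, and it enters the excess risk squared.

**Training criterion.** Let $\mathcal F$ contain at most $M$ predictors, and let $\mathcal G=\{(f+f')/2:f,f'\in\mathcal F\}$. Write $[y]_\Lambda$ for $y$ clipped to $[-\Lambda,\Lambda]$. Given a variance bound $v$, put $\Lambda=810v$ and
$$\phi_{g,f}=L_g-L_f+\tfrac1{36}\|g(H)-f(H)\|_2^2,\qquad \widehat f\in\arg\min_{g\in\mathcal G}\max_{f\in\mathcal F}\sum_i[w_i\phi_{g,f,i}]_\Lambda . \tag{3}$$
The use of two-point mixtures follows Audibert (2007). The truncated pairwise comparisons follow ideas of Catoni (2012) and Lugosi & Mendelson (2020).

### 3.2 Minimax excess-risk guarantee

To allow model error, let record $i$ have any law $Q_i$ such that
$$\frac{dQ_i}{dP_{\delta_i}}\le2,\qquad \sum_{i=1}^n\chi^2(Q_i\,\|\,P_{\delta_i})\le\Gamma. \tag{4}$$
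The exact model is $\Gamma=0$. Define the minimax excess risk
$$\mathfrak M=\sup_{|\mathcal F|\le M}\ \inf_{\tilde f}\ \sup\ \Big\{\mathbb E\,\mathcal R_\delta(\tilde f)-\min_{f\in\mathcal F}\mathcal R_\delta(f)\Big\}.$$
The infimum is over all learners. The inner supremum is over all populations and all laws satisfying (4).

**Theorem 1.** *There are universal constants $c_1,c_2>0$ such that, for all $n\ge1$, $M\ge2$, $\Gamma\ge0$, and positive $\delta,\delta_1,\dots,\delta_n$,*
$$c_1\,V(\log M+\Gamma)\ \le\ \mathfrak M\ \le\ c_2\,V(\log M+\Gamma).$$
*The upper bound is attained by (2) and (3) with $\lambda=\log M+\Gamma$ and $v=32V(\lambda)/\lambda$. The lower bound holds even if the learner knows the law of $Y$, the law of $\pi_0(U)$, and the law of $(A,H)$ under every policy.*

Uniformly consistent learning is therefore possible exactly when $V(\log M+\Gamma)\to0$. Unlimited unlabeled images from the planned policy would not improve the worst-case rate. Appendices B–D give the proof.

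If every $z_i$ equals $z$, then
$$V(\lambda)=\tanh^2(z/4)+\operatorname{sech}^2(z/4)\,\frac{\lambda}{n+\lambda}.$$
For $z=0$ this is the usual supervised rate. For $z\neq0$, a single past policy leaves an error that no sample size removes.

The theorem also covers inaccurate records. Errors of at most $\gamma\le\log2$ in each $\log\delta_i$ satisfy (4) with $\Gamma=4n\gamma^2$. Since $V(a\lambda)\le aV(\lambda)$ for $a\ge1$, errors of order $n^{-1/2}$ cost only a constant factor.

The same proofs settle estimation of an incremental effect $\mathbb E_\delta\phi$ with $0\le\phi\le1$. Its worst-case minimax mean squared error has order $V(\log2+\Gamma)$, attained by $\sum_iw_i\phi_i$.

## 4 Drift, metadata, and longer pipelines

### 4.1 Drifting policies

Call the history *drifting* if $n\ge2$ and the $\log\delta_i$ are equally spaced from $\log\delta_-$ to $\log\delta_+$, where $\delta_-<\delta_+$. For $\delta>\delta_+$, define
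$$\omega=\int_\delta^\infty\frac{dt}{\sqrt{t(t-\delta_-)(t-\delta_+)}}\Bigg/\int_{\delta_+}^\infty\frac{dt}{\sqrt{t(t-\delta_-)(t-\delta_+)}}\ \in(0,1). \tag{5}$$

**Corollary 1.** *For a drifting history and $\lambda=\log M+\Gamma\le n$,*
$$\mathfrak M\asymp V(\lambda)\asymp\begin{cases}(\lambda/n)\log(en/\lambda),&\delta_-<\delta<\delta_+,\\[2pt] (\lambda/n)^{\omega},&\delta>\delta_+.\end{cases}$$
*The constants depend only on $\delta_-,\delta_+,\delta$.*

The case $\delta<\delta_-$ follows by exchanging the environments. Inside the historical range, arbitrary hidden confounding costs one logarithm. Outside it, the rate stays polynomial however short the range is. For $\delta=9$, the ranges $[1,8]$, $[1,3]$, and $[1,1.1]$ give $\omega\approx0.78$, $0.36$, and $0.14$.

### 4.2 An imperfect propensity model

Suppose that $C$ is recorded and that the learner has a function $\widehat\pi(C)\in[0,1]$, fixed independently of the records. For an integer $m\ge1$ and a known $r_\pi\le1$, assume
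$$\|\widehat\pi(C)-\pi_0(U)\|_{L_{2m}}\le r_\pi. \tag{6}$$
This error includes both estimation error and hidden confounding. Let $\mathfrak M_m(r_\pi)$ be the minimax excess risk over populations satisfying (6), for the worst $\mathcal F$ and $\widehat\pi$.

**Theorem 2.** *For a drifting history with $\delta>\delta_+$, $\Gamma=0$, $M\ge2$, and $n\ge\max(2m+1,\log M)$,*
$$\mathfrak M_m(r_\pi)\asymp\frac{\log M}{n}+r_\pi^{2m(1-\omega)}\Big(\frac{\log M}{n}\Big)^{\omega}.$$
*The constants depend only on $\delta_-,\delta_+,\delta,m$.*

The supervised rate is reached once $r_\pi\lesssim n^{-1/(2m)}$. Any polynomial rate for $\widehat\pi$ in the supremum norm therefore suffices, and no conditional-risk regression is needed. By comparison, the single-policy bound of Anonymous (2027) contains a squared propensity error and a product with the conditional-risk error.

### 4.3 Continuous and multistage acquisition

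Let acquisition consist of decisions $A_1,\dots,A_T\in[0,1]$. Decision $t$ may depend on the entire past $U_t$, including hidden variables affected by earlier decisions. Under multiplier $\delta'$, its conditional law is proportional to $(\delta')^{a}\,\Pi_t(da\mid U_t)$ for an unknown kernel $\Pi_t$. All other mechanisms are unchanged, and the decisions are recorded.

**Proposition 3.** *For $T=1$, Theorem 1 holds unchanged. For general $T$, if $\max_i|z_i|\le L$ and $\lambda=\log M+\Gamma$, then*
$$c_1V(\lambda)\le\mathfrak M\le c_{T,L}\,V(\lambda)\log^{2T}(en).$$

Hidden time-varying confounding thus leaves the exponent $\omega$ unchanged.

## 5 Discussion and Limitations

**When a history suffices.** Since $V$ depends only on the multipliers, a laboratory can assess an archive, or compare pilot schedules, before collecting labels.

The results replace exchangeability with different substantive assumptions. The multipliers must act on specimen-level odds, and marginal assignment frequencies generally do not reveal them. The population must also be stable while the policy moves. Theorem 1 quantifies departures from these assumptions but needs a bound $\Gamma$ on them.

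The lower bounds concern the worst class of a given size, and particular classes may be easier. We assume complete labels and have not optimized constants. Criterion (3) enumerates pairs of predictors, so an efficient version for neural networks remains open. We report no experiments.

## A Likelihood ratios and identification

For a multiplier $\delta'=\delta e^z$, put $\tau=\tanh(z/4)$, and let $\tau_i=\tanh(z_i/4)$. The map $z\mapsto\tau$ takes the strip $|\operatorname{Im}z|<\pi$ conformally onto the unit disc. Write $q=q_\delta(U)$ and $x=2q-1$. For the joint law of $(U,A)$, Assumptions 1 and 2 give
$$\frac{dP_{\delta'}}{dP_\delta}=\frac{e^{zA}}{1-q+qe^z}=e^{z(A-1/2)}G_x(\tau), \tag{7}$$
where
$$G_x(\tau)=\frac1{\cosh(z/2)+x\sinh(z/2)}=\frac{1-\tau^2}{1+2x\tau+\tau^2}.$$
For real $z$, we have $0<G_x\le e^{|z|/2}$. Write $x=-\cos\theta$ and $\zeta=e^{\mathrm i\theta}$, so that $q=\sin^2(\theta/2)$. Then $G_x$ is the Poisson kernel:
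$$G_x(\tau)=\frac1{1-\tau\zeta}+\frac1{1-\tau\bar\zeta}-1. \tag{8}$$

We use Herglotz's theorem in the following form. If an analytic function on the disc has positive real part, is real on $(-1,1)$, and equals $1$ at $0$, then it is $\int G_x\,d\nu(x)$ for a probability measure $\nu$ on $[-1,1]$.

**Proof of Proposition 1.** The claim is trivial if some $\tau_l=0$, so assume otherwise. Let $B(\zeta)=\prod_l(\tau_l-\zeta)/(1-\tau_l\zeta)$. Then $|B(0)|=\rho$, $B(\infty)=1/B(0)$, and $|B|=1$ on the circle. Define
$$\varepsilon_0=B(0)\frac{\zeta B(\zeta)+B(1/\zeta)}{\zeta+1},\qquad \varepsilon_1=B(0)\frac{\zeta B(\zeta)-B(1/\zeta)}{\zeta-1}.$$
The singularities at $\zeta=\mp1$ are removable. Both functions are invariant under $\zeta\mapsto1/\zeta$, so they are rational in $x=-(\zeta+1/\zeta)/2$. They equal $1$ at $x=\infty$, and their only possible poles are simple ones where $1+2x\tau_l+\tau_l^2=0$. Partial fractions give
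$$1-\varepsilon_a=\sum_lc_{a,l}G_x(\tau_l),$$
with real constants $c_{a,l}$ depending only on the multipliers. By (7),
$$\mathbb E_\delta\{(1-\varepsilon_A)\phi\}=\sum_l\mathbb E_{\delta_l}\{c_{A,l}\,e^{-z_l(A-1/2)}\phi\},$$
which is the same for both populations.

On the circle,
$$\cos(\theta/2)\,\varepsilon_0+\mathrm i\sin(\theta/2)\,\varepsilon_1=B(0)\,e^{\mathrm i\theta/2}B(\zeta).$$
Hence $\mathbb E_\delta(\varepsilon_A^2\mid U)=\rho^2$. If $\phi+1/2$ is the indicator of an event, then $|\mathbb E_\delta\varepsilon_A\phi|\le\rho/2$ in each population. This proves the bound.

For equality, draw $x$ from the Herglotz measure of
$$\Phi_\pm(\tau)=\frac{1\pm\tau B(\tau)}{1\mp\tau B(\tau)}.$$
This specifies $\pi_0$, because $\pi_0\mapsto q_\delta$ is a bijection of $[0,1]$. Let $Y$ be an independent fair bit, and let $H^a=h_{Y\oplus a}$ for two distinct images $h_0,h_1$. The observed law is determined by $p_\pm(z)=P_{\delta'}(A=1)$, and (7) gives
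$$e^{-z/2}p_\pm(z)+e^{z/2}\{1-p_\pm(z)\}=\Phi_\pm(\tau).$$
Since $\Phi_\pm(\tau_l)=1$, the two populations agree at every $z_l$. Differentiating at $z=0$ gives $p_\pm(0)=\{1\mp B(0)\}/2$. These differ by $\rho$. □

## B Uniform bias of the precomputed weights

Write $V=V(\lambda)$. For $F$ analytic on the disc, define the error functional and its value on a Cauchy kernel by
$$\mathcal LF=F(0)-\sum_i\beta_is_iF(\tau_i),\qquad \Psi(\zeta)=1-\sum_i\frac{\beta_is_i}{1-\tau_i\zeta}.$$
Standard ridge theory bounds $\Psi$ in mean square on the circle. That is insufficient here, because a population can concentrate at one value of $\theta$. The next lemma gives a pointwise bound. Its expansion over subsets is the familiar link between ridge regression and determinantal sampling (Dereziński & Mahoney, 2021).

**Lemma 1.** *We have $0<V=\Psi(0)\le1$ and*
$$s_i\Psi(\tau_i)=\lambda\beta_i,\qquad \lambda\|\beta\|_2^2\le V,\qquad \sup_{|\zeta|\le1}|\Psi(\zeta)|\le\sqrt V .$$

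*Proof.* The addition formula for $\cosh$ gives $s_i^2=1-\tau_i^2$ and
$$\Sigma_{ij}=\frac{s_is_j}{1-\tau_i\tau_j}=\sum_{l\ge0}(s_i\tau_i^l)(s_j\tau_j^l).$$
Thus $\Sigma\succeq ss^T$. The normal equations give $s_i\Psi(\tau_i)=s_i-(\Sigma\beta)_i=\lambda\beta_i$, and
$$\lambda\|\beta\|_2^2=s^T\beta-\beta^T\Sigma\beta\le s^T\beta-(s^T\beta)^2=V-V^2\le V.$$

Let $u_j=s_j/(1-\tau_j\zeta)$. Taking a Schur complement and expanding in $\lambda$,
$$\Psi(\zeta)\det(\Sigma+\lambda I)=\det\begin{pmatrix}1&u^T\\ s&\Sigma+\lambda I\end{pmatrix}=\sum_{S\subseteq\{1,\dots,n\}}\lambda^{n-|S|}\det\begin{pmatrix}1&u_S^T\\ s_S&\Sigma_{SS}\end{pmatrix}.$$
Cauchy's determinant formula states that
$$\det\Big[\frac1{1-a_ib_j}\Big]=\frac{\prod_{i<j}(a_j-a_i)(b_j-b_i)}{\prod_{i,j}(1-a_ib_j)}.$$
Apply it with $a=(\zeta,\tau_S)$ and $b=(0,\tau_S)$, and again with $a=b=\tau_S$. The determinant indexed by $S$ then equals $\det(\Sigma_{SS})B_S(0)B_S(\zeta)$, where
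$$B_S(\zeta)=\prod_{j\in S}\frac{\tau_j-\zeta}{1-\tau_j\zeta}.$$
Consequently,
$$\Psi(\zeta)=\sum_Sp_S\,B_S(0)B_S(\zeta),\qquad p_S=\frac{\lambda^{n-|S|}\det\Sigma_{SS}}{\det(\Sigma+\lambda I)}.$$
The $p_S$ are nonnegative and sum to one, and $|B_S|\le1$ on the closed disc. Therefore $V=\sum_Sp_SB_S(0)^2\in[p_\emptyset,1]$, where $p_\emptyset>0$. By Cauchy–Schwarz, $|\Psi(\zeta)|\le\sum_Sp_S|B_S(0)|\le\sqrt V$. □

Note also that $V(\lambda)$ is the minimum over vectors $y$ of $(1-2s^Ty+y^T\Sigma y)+\lambda\|y\|_2^2$. Both terms are nonnegative, so $V(a\lambda)\le aV(\lambda)$ for $a\ge1$.

**Proof of Proposition 2.** The Taylor coefficients of $\Psi$ are $\Psi_l=\mathcal L(\tau^l)$, and Lemma 1 gives $|\Psi_l|\le\sqrt V$. For $|\zeta|=1$ and $m\ge0$,
$$\Big|\mathcal L\Big(\frac{\tau^m}{1-\tau\zeta}\Big)\Big|=\Big|\Psi(\zeta)-\sum_{l<m}\Psi_l\zeta^l\Big|\le(m+1)\sqrt V.$$
Equation (8) then yields
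$$\sup_{|x|\le1}|\mathcal L(\tau^mG_x)|\le(2m+3)\sqrt V. \tag{9}$$
By (2) and (7),
$$\sum_i\mathbb E(w_i\phi_i)=\mathbb E_\delta\Big[\phi\sum_i\beta_is_i(1-\tau_i^2)G_x(\tau_i)\Big]=\mathbb E_\delta\big[\phi\,\{1-\mathcal L(G_x-\tau^2G_x)\}\big].$$
Applying (9) with $m=0$ and $m=2$ proves the bias bound.

For the second moment, (7) and $s_i\le\min(1,2e^{-|z_i|/4})$ give
$$\mathbb E(w_i^2\phi_i^2)=\beta_i^2s_i^6\,\mathbb E_\delta\{e^{-z_i(A-1/2)}G_x(\tau_i)\phi^2\}\le\beta_i^2s_i^6e^{|z_i|}\|\phi\|_\delta^2\le16\beta_i^2\|\phi\|_\delta^2.$$
Sum over $i$ and use $\|\beta\|_2^2\le V/\lambda$. □

## C Upper bound in Theorem 1

**Lemma 2.** *Let the records be independent, and let $w_i$ be a function of record $i$. Suppose that every bounded $\phi$ satisfies*
$$\Big|\sum_i\mathbb E(w_i\phi_i)-\mathbb E_\delta\phi\Big|\le b\|\phi\|_\delta,\qquad\sum_i\mathbb E(w_i^2\phi_i^2)\le v\|\phi\|_\delta^2 .$$
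*Then, with probability at least $1-e^{-t}$, the learner (3) satisfies*
$$\mathcal R_\delta(\widehat f)-\min_{f\in\mathcal F}\mathcal R_\delta(f)\le324b^2+1620v\{\log(2M^3)+t\}.$$

*Proof.* We first find $g^\circ\in\mathcal G$ such that
$$\mathcal R_\delta(g^\circ)-\mathcal R_\delta(f)+\tfrac1{18}\|g^\circ-f\|_\delta^2\le0\quad\text{for all }f\in\mathcal F. \tag{10}$$
Let $f_1$ minimize the risk over $\mathcal F$, and put $d_f=\|f-f_1\|_\delta$. Among the $f\in\mathcal F$ with $\mathcal R_\delta(f)-\mathcal R_\delta(f_1)\le d_f^2/4$, choose $f_2$ with the largest distance, denoted $d_*$. For $g^\circ=(f_1+f_2)/2$, the parallelogram identity gives
$$\mathcal R_\delta(g^\circ)=\tfrac12\{\mathcal R_\delta(f_1)+\mathcal R_\delta(f_2)\}-d_*^2/4\le\mathcal R_\delta(f_1)-d_*^2/8.$$
If $d_f>d_*$, then $\mathcal R_\delta(f)-\mathcal R_\delta(f_1)>d_f^2/4$. In all cases, therefore,
$$\mathcal R_\delta(f)-\mathcal R_\delta(g^\circ)\ge\max(d_*,d_f)^2/8.$$
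Since $\|g^\circ-f\|_\delta\le\frac32\max(d_*,d_f)$, (10) follows.

Now fix $(g,f)$, and put $d=\|g-f\|_\delta$, $X_i=w_i\phi_{g,f,i}$, and $\widehat T(g,f)=\sum_i[X_i]_\Lambda$. For simplex-valued predictions, $|L_g-L_f|\le2\sqrt2\|g-f\|_2$ and $\|g-f\|_2\le\sqrt2$. Hence $\|\phi_{g,f}\|_\delta\le3d$.

Clipping changes the mean of $X_i$ by at most $\mathbb EX_i^2/(4\Lambda)$. Apply Chernoff's bound to $\pm[X_i]_\Lambda/\Lambda$, using $e^y\le1+y+y^2$ for $|y|\le1$. With probability at least $1-2e^{-\ell}$,
$$\Big|\widehat T(g,f)-\sum_i\mathbb EX_i\Big|\le\frac5{4\Lambda}\sum_i\mathbb EX_i^2+\Lambda\ell\le\frac{d^2}{72}+\Lambda\ell .$$
The remaining bias is at most $3bd\le d^2/72+162b^2$.

Take $\ell=\log(2M^3)+t$ and $\eta=162b^2+\Lambda\ell$. By a union bound, with probability at least $1-e^{-t}$, all pairs satisfy
$$\mathcal R_\delta(g)-\mathcal R_\delta(f)-\eta\le\widehat T(g,f)\le\mathcal R_\delta(g)-\mathcal R_\delta(f)+d^2/18+\eta.$$
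By (10), $\max_f\widehat T(\widehat f,f)\le\max_f\widehat T(g^\circ,f)\le\eta$. The left inequality then bounds the excess risk by $2\eta$. □

Now let $\lambda=\log M+\Gamma$. Replacing $P_{\delta_i}$ by $Q_i$ at most doubles the second moments in Proposition 2. By Cauchy–Schwarz, it adds a bias of at most
$$\sum_i\chi^2(Q_i\|P_{\delta_i})^{1/2}\{\mathbb E_{\delta_i}(w_i^2\phi_i^2)\}^{1/2}\le4\sqrt{\Gamma V/\lambda}\,\|\phi\|_\delta\le4\sqrt V\|\phi\|_\delta .$$
Lemma 2 thus applies with $b=14\sqrt V$ and $v=32V/\lambda$. Integrating over $t$ and using $\lambda\ge\log M\ge\log2$ proves the upper bound. For $0\le\phi\le1$, the mean squared error of $\sum_iw_i\phi_i$ is at most $b^2+v\lesssim V$. □

## D Lower bound in Theorem 1

**Construction.** Let $\theta$ be uniform on $(-\pi,\pi)$, and choose $\pi_0$ so that $q_\delta(U)=\sin^2(\theta/2)$. With $\zeta=e^{\mathrm i\theta}$, put
$$\psi(\theta)=-\operatorname{Re}\{\zeta\Psi(\zeta)\}/\sqrt V .$$
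Lemma 1 gives $|\psi|\le1$, and the mean value property gives $\mathbb E\psi=0$.

Let $J=\lfloor\log_2M\rfloor$, and draw $W$ uniformly from $\{1,\dots,J\}$, independently of $\theta$. For $\sigma\in\{-1,1\}^J$, define a binary label and the potential images by
$$P(Y=1\mid W,\theta)=\tfrac12\{1+\tfrac14\sigma_W\psi(\theta)\},\qquad H^a=(W,a).$$
The laws of $Y$, of $\pi_0(U)$, and of $(A,H)$ under any policy do not depend on $\sigma$.

**Observed laws.** For $F$ analytic near the closed disc with real coefficients, and real $\tau$, Poisson's formula reads $\mathbb E\{G_x(\tau)\operatorname{Re}F(\zeta)\}=F(\tau)$. We have
$$q=\operatorname{Re}\frac{1-\zeta}2,\qquad q\psi=\frac{\operatorname{Re}\{(1-\zeta)^2\Psi(\zeta)\}}{4\sqrt V},\qquad q_{\delta'}(U)=q\,\frac{1+\tau}{1-\tau}\,G_x(\tau),$$
where the middle identity uses $(1-\zeta)^2=-4q\zeta$. Therefore
$$P_{\delta'}(A=1)=\frac{1+\tau}2,\qquad\mathbb E_{\delta'}(\psi A)=\frac{(1-\tau^2)\Psi(\tau)}{4\sqrt V}.$$
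The conditional means $\mu_a(\tau)=\mathbb E_{\delta'}(\psi\mid A=a)$ lie in $[-1,1]$ and equal
$$\mu_1(\tau)=\frac{(1-\tau)\Psi(\tau)}{2\sqrt V},\qquad\mu_0(\tau)=-\frac{(1+\tau)\Psi(\tau)}{2\sqrt V}.$$
By Lemma 1,
$$\sum_i\mathbb E_{\delta_i}\mu_A(\tau_i)^2=\sum_i\frac{s_i^2\Psi(\tau_i)^2}{4V}=\frac{\lambda^2\|\beta\|_2^2}{4V}\le\frac\lambda4. \tag{11}$$

**Indistinguishability.** Suppose first that $\Gamma<\log M$. Take $Q_i=P_{\delta_i}$, and note that $\lambda\le4J$. The Kullback–Leibler divergence between Bernoulli laws with means $(1\pm y)/2$ is at most $4y^2/(1-y^2)$. For $y=\mu_a/4$, this is at most $4\mu_a^2/15$. By (11), the sample laws for two vectors $\sigma$ differing in one coordinate have divergence at most $\lambda/(15J)\le4/15$. Pinsker's inequality bounds their total variation distance by $1/2$.

Suppose next that $\Gamma\ge\log M$. Let $Q_i$ be the law obtained by setting $\sigma=0$. Then $dP_{\delta_i}/dQ_i=1+y_i$, where $y_i=\sigma_W(2Y-1)\mu_A(\tau_i)/4$. Hence $dQ_i/dP_{\delta_i}\le4/3$, and
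$$\sum_i\chi^2(Q_i\|P_{\delta_i})=\sum_i\mathbb E_{Q_i}\frac{y_i^2}{1+y_i}\le\frac\lambda{48}\le\Gamma.$$
These laws satisfy (4) and do not depend on $\sigma$.

**Excess risk.** Under the planned policy, image $(j,1)$ has probability $1/(2J)$ and class-1 probability $1/2+\sigma_j\sqrt V/16$. Let $\mathcal F$ consist of the $2^J\le M$ Bayes predictors $f_\sigma$. The excess risk of any predictor $\tilde f$ is then $\|\tilde f-f_\sigma\|_\delta^2$.

We conclude by Assouad's argument. Estimate $\sigma_j$ by the sign of $\tilde f_1(j,1)-1/2$. For uniform $\sigma$, each sign is wrong with probability at least $1/4$, and each wrong sign contributes at least $V/(512J)$. Thus $\mathfrak M\ge V/2048$.

When $M=2$, we have $P_\delta(Y=A)=1/2+\sigma_1\sqrt V/16$. The same testing bound therefore gives mean squared error at least $V/1024$ for this incremental effect. □

## E Rates for a drifting history

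We prove the estimates of $V(\lambda)$ in Corollary 1 for all $\log2\le\lambda\le n$. Put $\xi=\sqrt{\lambda/n}$ and $E=[\log(\delta_-/\delta),\log(\delta_+/\delta)]$.

For upper bounds we use $g(z)=\Psi(\tanh(z/4))/\sqrt V$. It is analytic and bounded by one on the strip, and $g(0)^2=V$. Lemma 1 gives $\sum_ig(z_i)^2\lesssim\lambda$. By Cauchy's estimate, $g$ is $(1/\pi)$-Lipschitz on the real line. Hence
$$\int_Eg^2\lesssim\xi^2+n^{-2}\lesssim\xi^2. \tag{12}$$

For lower bounds, let $F$ be any bounded analytic function on the strip. Regard it as a function of $\tau$, with Taylor coefficients $F_l$. Parseval's identity gives $|\mathcal LF|=|\sum_lF_l\Psi_l|\le\sqrt V\|F\|_\infty$. Since $\|\beta\|_2^2\le V/\lambda$,
$$|F(0)|\le\sqrt V\Big[\|F\|_\infty+\Big\{\lambda^{-1}\sum_i|F(z_i)|^2\Big\}^{1/2}\Big]. \tag{13}$$

**The exponent.** Suppose $\delta>\delta_+$, and let $\Omega$ be the strip with $E$ removed. The map $z\mapsto\delta e^z$ sends $\Omega$ to the plane cut along $(-\infty,0]$ and $[\delta_-,\delta_+]$. A primitive of the integrand in (5) maps the upper half-plane onto a rectangle, with these two cuts as opposite sides. By symmetry, the harmonic measure of $E$ has zero normal derivative on the other two sides, so it is linear on the rectangle. Its value at $z=0$ is therefore $\omega$.

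**Upper bound outside the range.** Let $p$ be the density on $E$ of the harmonic measure of $\Omega$ from $0$, counting both sides of the slit. Then $\int_Ep=\omega$. This density is at most the corresponding density for $\mathbb C\setminus E$, which is bounded by a multiple of the arcsine density. Hence $\int_Ep\log p<\infty$. Subharmonicity of $\log|g|$, the bound $|g|\le1$, and Jensen's inequality give
$$\log V\le\int_Ep\log g^2\le\omega\log\Big(\omega^{-1}\int_Eg^2\Big)+\int_Ep\log p.$$
By (12), $V\lesssim\xi^{2\omega}$.

**Lower bound outside the range.** Let $\Phi$ map $\Omega$ conformally onto an annulus $\varrho<|\Phi|<1$, sending $E$ to the inner circle, with $\Phi(0)>0$. The harmonic measure of $E$ is $\log|\Phi|/\log\varrho$. Thus $\Phi(0)=\varrho^\omega$, and symmetry gives $\Phi(\bar z)=\overline{\Phi(z)}$.

For an integer $k\ge1$, put $F=\Phi^k+\varrho^{2k}\Phi^{-k}$. Its boundary values on the two sides of $E$ agree, both being $2\operatorname{Re}\Phi^k$. Hence $F$ extends analytically across $E$, and
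$$\|F\|_\infty\le2,\qquad\sup_E|F|\le2\varrho^k,\qquad F(0)\ge\varrho^{k\omega}.$$
Choose $k$ with $\varrho\xi\le\varrho^k\le\xi$. Equation (13) gives $(\varrho\xi)^\omega\le4\sqrt V$.

**Inside the range.** A function bounded and analytic on the strip can be approximated on $E$ by polynomials with geometrically decreasing error (Bernstein's theorem). So some polynomial $P$ of degree $k\lesssim\log(e/\xi)$ is within $\xi$ of $g$ on $E$. The orthonormal Legendre polynomials are uniformly bounded at a fixed interior point, which gives $P(0)^2\lesssim(k+1)\int_EP^2$. With (12), this yields $V\lesssim\xi^2\log(e/\xi)$.

Conversely, take $F(z)=\sin(kz)/(kz)$ with $k=\log(e/\xi)/(2\pi)$. Then $\|F\|_\infty\le e^{\pi k}=(e/\xi)^{1/2}$ and $\sum_iF(z_i)^2\lesssim n/k$. Both terms in the bracket of (13) are $O\{1/(\xi\sqrt k)\}$, so $V\gtrsim k\xi^2$. □

## F Proof of Theorem 2

Put $\vartheta=\max(r_\pi^{2m},n^{-1}\log M)$ and $\lambda=\vartheta^{-1}\log M\in[\log2,n]$. By Appendix E, the claimed rate has order $\vartheta V$, where $V=V(\lambda)$.

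**Upper bound.** Choose the polynomial $p$ of degree at most $2m$ that satisfies
$$n^{-1}\sum_ip(\tau_i)\tau_i^l=\Psi_l,\qquad 0\le l\le2m.$$
The moment matrix of this system is positive definite for $n\ge2m+1$ and has a positive definite limit. Its inverse is therefore bounded uniformly in $n$, so $|p|\lesssim\sqrt V$ on $[-1,1]$.

Set $\alpha_i=\beta_is_i+p(\tau_i)/n$. Then $\sum_i\alpha_iF(\tau_i)=F(0)$ for every polynomial $F$ of degree at most $2m$. By (9), Lemma 1, and $\lambda\le n$,
$$\sup_{|x|\le1}\Big|\sum_i\alpha_i\tau_i^mG_x(\tau_i)\Big|\lesssim\sqrt V,\qquad\|\alpha\|_2^2\lesssim V/\lambda .$$

Define $\widehat x$ from $\widehat\pi$ as $x$ is defined from $\pi_0$, and put $u=\widehat x-x$. Then $|u|\le2\max(\delta,\delta^{-1})|\widehat\pi-\pi_0|$. With $D_x(\tau)=1+2x\tau+\tau^2$, use the weights
$$w_i=\alpha_i\,D_{\widehat x_i}(\tau_i)^m\,e^{-z_i(A_i-1/2)}.$$
Since $D_{\widehat x}=D_x+2u\tau$,
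$$D_{\widehat x}^mG_x=(1-\tau^2)\frac{D_{\widehat x}^m-(2u\tau)^m}{D_x}+(2u\tau)^mG_x .$$
The first term is a polynomial of degree at most $2m$ that equals one at zero. By (7),
$$\sum_i\mathbb E(w_i\phi_i)-\mathbb E_\delta\phi=\mathbb E_\delta\Big[\phi\,(2u)^m\sum_i\alpha_i\tau_i^mG_x(\tau_i)\Big].$$
Cauchy–Schwarz and (6) give the bias condition of Lemma 2 with $b^2\lesssim\vartheta V$. The likelihood ratios and the factors multiplying $\alpha_i$ are bounded, so its variance condition holds with $v\lesssim V/\lambda$. The expected excess risk is therefore $O(\vartheta V)$.

**Lower bound.** Take $C$ constant and $\widehat\pi\equiv1/2$. Suppose first that $\vartheta=r_\pi^{2m}$. Give probability $\vartheta$ to the population of Appendix D, built with the present $\lambda$. Give the remaining specimens a separate image, a fair label, and $\pi_0=1/2$. Condition (6) holds. The divergence bound becomes $\vartheta\lambda/(15J)\le4/15$, and the excess-risk bound becomes $\vartheta V/2048$.

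Otherwise $\vartheta=n^{-1}\log M$. Use Appendix D with $\pi_0\equiv1/2$ and with $\psi$ replaced by the constant $\sqrt\vartheta/2$. The sum in (11) is then $(\log M)/4$, and the class probabilities are $1/2\pm\sqrt\vartheta/16$. The same testing argument gives excess risk at least a constant times $\vartheta\ge\vartheta V$. □

## G Proof of Proposition 3

The binary one-stage model is a submodel, so the lower bound carries over. The likelihood ratio of a full trajectory is
$$\frac{dP_{\delta'}}{dP_\delta}=\prod_{t=1}^Te^{z(A_t-1/2)}G^{(t)}(\tau),\qquad G^{(t)}=\frac1{\mathbb E_\delta\{e^{z(A_t-1/2)}\mid U_t\}}.$$
For $|\operatorname{Im}z|<\pi$, the denominator has positive real part, because $|A_t-1/2|\le1/2$. By Herglotz's theorem, each $G^{(t)}$ is a mixture of the functions $G_x$. For $T=1$, the bounds on $G_x$ in the proof of Proposition 2 pass to mixtures, so that proof and Appendix C apply unchanged.

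For general $T$, use the weights $w_i=\beta_is_i\exp\{-z_i\sum_t(A_{it}-1/2)\}$, and let $G=\prod_tG^{(t)}$. Then
$$\sum_i\mathbb E_{\delta_i}(w_i\phi_i)=\mathbb E_\delta\{\phi\,(1-\mathcal LG)\},\qquad\sum_i\mathbb E_{\delta_i}(w_i^2\phi_i^2)\le e^{TL}\frac V\lambda\|\phi\|_\delta^2 .$$
By (8), the Taylor coefficients of each $G^{(t)}$ are at most $2$ in absolute value. The $l$th coefficient of $G$ is therefore at most $2^T(l+1)^{T-1}$ in absolute value. For $l\ge1$, we have $\Psi_l=-\sum_i\beta_is_i\tau_i^l$, so Lemma 1 gives
$$|\Psi_l|\le\sqrt V\min\{1,\sqrt{n/\lambda}\,\tanh^l(L/4)\}.$$
Summing over $l$ yields $|\mathcal LG|\lesssim\sqrt V\log^T(en)$, with a constant depending only on $T$ and $L$. The perturbation (4) is handled as in Appendix C, and Lemma 2 completes the proof. □
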